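# Hardness of Biquadratic Optimization over Unit Spheres from a Single Sum of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ling, Nie, Qi, and Ye proved that minimizing a biquadratic form over two unit spheres is NP-hard, even for square-free forms, and that for general forms no polynomial time algorithm has a positive relative approximation bound unless P=NP. Their proof uses two reductions and the Motzkin–Straus theorem. We obtain both statements from one explicit sum of squares, which has a zero on the two spheres exactly when a given 3SAT formula is satisfiable. The only result quoted in the proof is the NP-completeness of 3SAT, and the only inequality is that squares are nonnegative. The hard forms have integer coefficients of absolute value at most 3. We also derive the same authors' $\frac{1}{2\max\{m,n\}^2}$-approximation theorem, in which error is measured against the range of the objective, in a few lines and without semidefinite programming.

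**Key words.** biquadratic optimization, NP-hardness, sum of squares, square-free form, approximate solution

**AMS subject classifications.** 90C26, 90C60, 68Q17

## 1. Introduction

The subject of this paper is the problem

$$
\min_{x\in\mathbb R^n,\ y\in\mathbb R^m}\quad b(x,y)=\sum_{1\le i,k\le n,\ 1\le j,l\le m} b_{ijkl}\,x_iy_jx_ky_l
\quad\text{subject to}\quad \|x\|=\|y\|=1, \tag{1.1}
$$

with rational data and Euclidean norms.

We write $S_{n,m}$ for the feasible set, $p_{\min}$ and $p_{\max}$ for the extreme values of $b$ on it, and $e_i$ for the $i$th coordinate vector. The form $b$ is *square-free* if none of its monomials contains the square of a variable. By its *coefficients* we mean those of its monomials after like terms are collected.

Problem (1.1) is closely related to testing quantum entanglement, which Gurvits [6] showed to be NP-hard. Ling, Nie, Qi, and Ye [9, Theorem 2.2] proved that (1.1) is hard to solve and hard to approximate. Their first reduction covers square-free forms with $n=m$. It passes from the spheres to a simplex and then applies the Motzkin–Straus theorem [11]. Their second reduction starts from PARTITION and determines the equality cases in a chain of quartic inequalities. Their result underlies the NP-hardness of testing convexity of quartic polynomials [1].

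Several other routes are known. Gharibian's treatment of entanglement [5] also rests on the Motzkin–Straus theorem. Blier and Tapp [3] encode 3-colorability by tests on a pair of complex unit vectors. One can also prove that homogeneous quadratic systems are hard to solve and then convert them to bilinear systems [7, 10]. Bläser, Dutta, and Jindal [2] prove by a longer argument that deciding nonnegativity of a biquadratic form is complete for the universal theory of the reals.

**Contributions.** In section 2 we prove both parts of [9, Theorem 2.2], including the square-free strengthening, by one reduction. We write down a sum of squares $f$ whose zeros can be read off term by term. Its weights give every monomial $x_i^2y_j^2$ the coefficient 1, so $f-\|x\|^2\|y\|^2$ is square-free. The square-free case therefore needs no separate reduction and no extremal theorem. The proof also gives inapproximability for sums of squares with bounded coefficients, whereas the PARTITION reduction needs large ones.

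Three ingredients are borrowed.

- Selecting one literal from each clause, with no two contradictory, comes from Karp's reduction of satisfiability to CLIQUE [8].
- Forcing two vectors to be parallel through their $2\times2$ minors is standard; see, e.g., [10, Theorem 3.3].
- The three sums in $f$ play the roles of the three tests in [3]: equality of the vectors, consistency, and presence of every vertex.

What we have not found elsewhere is the cyclic bilinear form of the third test, together with the weighting that yields square-free instances.

In section 3 we give a short proof of the principal approximation theorem of [9]. Section 4 concludes.

## 2. Complexity analysis: One reduction for both results

We use the quality measure of [9, Definition 2.1].

**Definition 2.1.** *A polynomial time algorithm for* (1.1) *has a positive relative approximation bound if, on each instance, it outputs a number $p$ satisfying*

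$$
\begin{cases}
Cp\le p_{\min}\le p & \text{when } p_{\min}\ge0,\\
p_{\min}\le p\le Cp_{\min} & \text{when } p_{\min}<0,
\end{cases}
$$

*for some $C\in(0,1]$, which may depend on the instance.*

The problem 3SAT asks whether a conjunction of clauses, each a disjunction of one to three literals, is satisfiable. It is NP-complete [4, 8]. By repeating a clause, we may assume that there are at least three clauses.

### 2.1. Hardness of biquadratic optimization

**Theorem 2.2.** (i) *Finding the minimum value $p_{\min}$ of* (1.1) *is NP-hard, even when $b$ is square-free.*

(ii) *Unless P=NP, no polynomial time algorithm for* (1.1) *has a positive relative approximation bound, even when $b$ is a sum of squares of bilinear forms.*

*Both statements hold already for $n=m$ and integer coefficients of absolute value at most 3.*

*Proof.* Take a 3SAT formula with $r\ge3$ clauses. Number its occurrences of literals $1,\dots,n$, and let $I_c$ be the set of occurrences in clause $c$. Call a pair $\{i,j\}$ *opposite* if one of its literals is the negation of the other, and let $N$ be the set of opposite pairs. For $x,y\in\mathbb R^n$, put $s_c=\sum_{i\in I_c}x_iy_i$ and $s_{r+1}=s_1$. Define

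$$
f(x,y)=\sum_{\{i,j\}\notin N}(x_iy_j-x_jy_i)^2
+\sum_{\{i,j\}\in N}\bigl(x_i^2y_j^2+x_j^2y_i^2\bigr)
+\frac12\sum_{c=1}^r(s_c-s_{c+1})^2, \tag{2.1}
$$

where the first two sums run over unordered pairs of distinct indices. This form can be written down in polynomial time. We claim that

$$
\min_{S_{n,n}} f=0\quad\Longleftrightarrow\quad\text{the formula is satisfiable.} \tag{2.2}
$$

Given a satisfying assignment, select one true occurrence in each clause. Let $x=y$ equal $1/\sqrt r$ at the selected positions and $0$ elsewhere. The first sum vanishes because $x=y$, the second because true literals are never opposite, and the third because every $s_c$ equals $1/r$.

Conversely, let $f(x,y)=0$ for unit vectors $x,y$, so that every square in (2.1) vanishes. The first two sums give $x_iy_j=x_jy_i$ for all $i,j$, and hence $y=\pm x$. Since $f$ is even in $y$, we may take $y=x$. By the third sum, the numbers $s_c=\sum_{i\in I_c}x_i^2$ are equal. They add up to 1, so the support of $x$ meets every clause. By the second sum, the support contains no opposite pair. Its literals can therefore all be made true at once, and this satisfies the formula. This proves (2.2).

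(i) Expand (2.1). A monomial $x_i^2y_j^2$ with $i\ne j$ occurs once, in the term for $\{i,j\}$. A monomial $x_i^2y_i^2$ occurs in two squares of the third sum, each of weight $\frac12$. These monomials add up to $\|x\|^2\|y\|^2$. Every other monomial has the form $x_ix_jy_iy_j$ with $i\neq j$. Its coefficient receives $-2$ or $0$ from the first sum, and $2$, $-1$, or $0$ from the third. Thus

$$
g(x,y)=f(x,y)-\|x\|^2\|y\|^2
$$

is square-free, and both $f$ and $g$ have integer coefficients of absolute value at most 3. By (2.2), the minimum of $g$ on $S_{n,n}$ is $-1$ exactly when the formula is satisfiable.

(ii) Run such an algorithm on $f$. Since $p_{\min}\ge0$, its output satisfies $Cp\le p_{\min}\le p$ with $C>0$. Hence $p=0$ exactly when $p_{\min}=0$, and by (2.2) the algorithm decides 3SAT. ∎

*Remark.* Either reduction of [9] can be made to serve alone, at a price. The PARTITION argument is also short, and it implies (i) for unrestricted forms. However, it needs the equality analysis mentioned in section 1, and it gives neither square-free forms nor bounded coefficients. The graph argument yields inapproximability for general forms after adding a multiple of $\|x\|^2\|y\|^2$, but it still needs the Motzkin–Straus theorem. The form (2.1) avoids all of these costs.

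### 2.2. Hardness at finite precision

The proof of Theorem 2.2 is complete. As a supplement, we show that part (i) does not depend on demanding an exact answer.

**Proposition 2.3.** *If the formula is unsatisfiable, then $f>\frac1{16r^3}$ on $S_{n,n}$. Consequently, finding $p_{\min}$ within additive error $\frac1{32n^3}$ is NP-hard for square-free forms with $n=m$ and integer coefficients of absolute value at most 3.*

*Proof.* Put $\delta=\frac1{16r^3}$, and suppose that $f(x,y)\le\delta$ for unit vectors $x,y$. Lagrange's identity and the inequality $(u-v)^2\le2(u^2+v^2)$ give

$$
1-(x^Ty)^2=\sum_{i<j}(x_iy_j-x_jy_i)^2\le2\delta,
$$

so $|x^Ty|\ge\frac34$. Any two clauses $c,d$ are at most $r/2$ steps apart in the cyclic order. By the Cauchy–Schwarz inequality,

$$
(s_c-s_d)^2\le\frac r2\sum_{t=1}^r(s_t-s_{t+1})^2\le r\delta=\frac1{16r^2}.
$$

The mean of the $s_c$ is $x^Ty/r$. Hence $|s_c|\ge\frac3{4r}-\frac1{4r}=\frac1{2r}$ for every $c$, and we can select in each clause an occurrence $i$ with $|x_iy_i|\ge\frac1{6r}$. If two selected occurrences $i,j$ were opposite, we would have

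$$
f(x,y)\ge x_i^2y_j^2+x_j^2y_i^2\ge2|x_iy_i|\,|x_jy_j|\ge\frac1{18r^2}>\delta.
$$

So the selected literals can all be made true, and the formula is satisfiable.

The minimum of $g$ is therefore $-1$ for satisfiable formulas and greater than $-1+\delta$ otherwise. Since $r\le n$, an estimate with error at most $\frac1{32n^3}\le\frac\delta2$ separates the two cases. ∎

## 3. Approximation quality: A bound from the diagonal

Approximation becomes possible when the error is compared with the range of the objective, as in [9, Definition 3.1].

**Definition 3.1.** *For $0<\rho\le1$, a $\rho$-approximation algorithm for* (1.1) *is one that always outputs a pair $(\bar x,\bar y)\in S_{n,m}$ with*

$$
b(\bar x,\bar y)-p_{\min}\le(1-\rho)(p_{\max}-p_{\min}).
$$

In [9, Theorem 3.2], the ratio $\rho=\frac1{2\max\{m,n\}^2}$ is reached in polynomial time through a bilinear semidefinite relaxation, an ellipsoidal approximation, a second relaxation, and two rounding steps. Because $nm\le\max\{m,n\}^2$, the next statement implies that theorem.

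**Theorem 3.2.** *Choose $(i_0,j_0)$ to minimize $b_{ijij}$, and output $(e_{i_0},e_{j_0})$. This is a polynomial time $\frac1{nm}$-approximation algorithm for* (1.1).

*Proof.* The form $h(x,y)=p_{\max}\|x\|^2\|y\|^2-b(x,y)$ is nonnegative on $S_{n,m}$, and hence everywhere by homogeneity. With either argument fixed, it is a positive semidefinite quadratic form in the other. The value of such a form at a unit vector is at most its trace. Applying this twice at a minimizer $(x^*,y^*)$ of (1.1), we get

$$
p_{\max}-p_{\min}=h(x^*,y^*)\le\sum_{j=1}^m h(x^*,e_j)\le\sum_{j=1}^m\sum_{i=1}^n h(e_i,e_j)\le nm\,\bigl(p_{\max}-b(e_{i_0},e_{j_0})\bigr).
$$

The last step uses $b(e_i,e_j)=b_{ijij}$. Dividing by $nm$ and rearranging gives the claim. ∎

*Remark.* The interest of Theorem 3.2 lies in its proof, and we do not claim the best known ratio. So [12] obtains ratios of order $(\log n)/n$ for quartic problems of this kind, with $n$ the number of variables, by approximating diameters of convex bodies. Fixing an argument at coordinate vectors is also a familiar device in tensor optimization; see, e.g., [13].

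## 4. Conclusion

The single form (2.1) proves the hardness theorem of [9] in full, including its square-free version, and with bounded coefficients. A trace inequality, used twice, proves the general approximation theorem of [9].

The Motzkin–Straus argument retains one advantage: it determines the minimum on every one of its instances, while for unsatisfiable formulas we only bound the minimum from below. The gap in Proposition 2.3 shrinks with the dimension, so our reduction does not address the questions on polynomial time approximation schemes raised in [9, section 6].

## References

[1] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, and J. N. Tsitsiklis, *NP-hardness of deciding convexity of quartic polynomials and related problems*, Math. Program., 137 (2013), pp. 453–476.

[2] M. Bläser, S. Dutta, and G. Jindal, *Problems from optimization and computational algebra equivalent to Hilbert's Nullstellensatz*, preprint, arXiv:2510.19704, 2025.

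[3] H. Blier and A. Tapp, *A quantum characterization of NP*, arXiv:0709.0738.

[4] S. A. Cook, *The complexity of theorem-proving procedures*, in Proceedings of the Third ACM Symposium on Theory of Computing, 1971, pp. 151–158.

[5] S. Gharibian, *Strong NP-hardness of the quantum separability problem*, Quantum Inf. Comput., 10 (2010), pp. 343–360.

[6] L. Gurvits, *Classical deterministic complexity of Edmonds' problem and quantum entanglement*, in Proceedings of the Thirty-Fifth ACM Symposium on Theory of Computing, 2003, pp. 10–19.

[7] C. J. Hillar and L.-H. Lim, *Most tensor problems are NP-hard*, J. ACM, 60 (2013), article 45.

[8] R. M. Karp, *Reducibility among combinatorial problems*, in Complexity of Computer Computations, Plenum, New York, 1972, pp. 85–103.

[9] C. Ling, J. Nie, L. Qi, and Y. Ye, *Biquadratic optimization over unit spheres and semidefinite programming relaxations*, SIAM J. Optim., 20 (2009), pp. 1286–1310.

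[10] A. Majumdar, *$\exists\mathbb R$-completeness of tensor degeneracy and a derandomization barrier for hyperdeterminants*, preprint, arXiv:2604.17061, 2026.

[11] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., 17 (1965), pp. 533–540.

[12] A. M.-C. So, *Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems*, Math. Program., 129 (2011), pp. 357–382.

[13] X. Zhang, L. Qi, and Y. Ye, *The cubic spherical optimization problems*, Math. Comp., 81 (2012), pp. 1513–1525.
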